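\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Nn}{\mathcal{N}_n}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center} \LARGE \bf
The maximal angle between positive semidefinite\\ and nonnegative matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip
\begin{quote} {\bf Abstract}.
The largest angle $\gamma_n$ between a positive semidefinite matrix and a symmetric nonnegative matrix of order $n$ was known only for $n\leq 5$. We prove that $\cos\gamma_n\geq-\frac{g+2}{g+3}$ for every $n\geq2$, where $g>0$ is defined by $g(g+3)=\sqrt n$. For $n\geq3$, equality holds exactly when there is a strongly regular graph with parameters $(n,\,g^3+3g^2+g,\,0,\,g^2+g)$. It follows that $\gamma_{16}=\arccos(-3/4)$ and $\gamma_{100}=\arccos(-4/5)$, attained only through the Clebsch and Higman--Sims graphs, and that $\pi-\gamma_n\sim\sqrt2\,n^{-1/8}$. Part of the proof applies to all copositive matrices. It gives the maximal angle between a copositive and a nonnegative matrix of order 5, and the rate at which this angle tends to $\pi$.
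\end{quote}
\begin{quote}{\bf Mathematics Subject Classification.} 15B48, 05C50, 05E30, 90C26. \end{quote}
\begin{quote}{\bf Key words.} Convex cone, Maximal angle, Copositive matrices, Strongly regular graphs.\end{quote}

\section{Introduction}

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n\geq2$, with $\langle A,B\rangle=\operatorname{Tr}AB$ and $\|A\|^2=\langle A,A\rangle$. We work with three closed convex cones in $\mathcal S_n$: the cone $\Pn$ of positive semidefinite matrices, the cone $\Nn$ of entrywise nonnegative matrices, and the cone $\Cn$ of copositive matrices, for which $x^TAx\geq0$ whenever $x\geq 0$. The last one contains $\Pn+\Nn$, with equality only for $n\leq4$ \cite{Di}. Denote by
\[
\gamma_n:=\max_{\substack{A\in\Pn,\ B\in\Nn\\ \|A\|=\|B\|=1}}\arccos\langle A,B\rangle
\]
the maximal angle between $\Pn$ and $\Nn$. Define in the same way the maximal angle $\chi_n$ between $\Cn$ and $\Nn$, and the maximal angle $\theta_n$ between two elements of $\Cn$. Then $\gamma_n\leq\chi_n\leq\theta_n$, and the three sequences are nondecreasing.

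Hiriart-Urruty and Seeger \cite{HiSe} asked for the value of $\theta_n$ and found $\theta_2=3\pi/4$. Gourion \cite{Go} proved that $\theta_3$ has the same value. Goldberg and Shaked-Monderer \cite{GoSh} introduced $\gamma_n$, proved that it equals $3\pi/4$ for $n\leq4$, and used generalized quadrangles to show that it tends to $\pi$. Their lower bound for $\gamma_5$, which comes from the pentagon, was shown to be exact by Q.~Zhang \cite{Zh}. The computation of $\gamma_n$ for $n\geq6$ is listed as open in \cite{Go}. Numerical lower bounds are given in \cite{OSS,BGS}.

The same quantity appears in spectral graph theory. Let $s^+$ and $s^-$ be the sums of the squares of the positive and of the negative eigenvalues of a matrix. Then $\cos^2\gamma_n$ is the maximum of $s^-/(s^++s^-)$ over $\Nn\setminus\{0\}$, see \cite{GoSh}. Elphick and Linz \cite{ElLi} asked how large $s^-/s^+$ can be for a graph on $n$ vertices. S.~Zhang \cite{Zs}, building on the triangle counting of R\"aty, Sudakov and Tomon \cite{RST}, proved $s^-/s^+\leq2n^{1/4}$. This has the right order of growth, but is four times larger than the best examples.

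We prove an upper bound for $\gamma_n$ that is attained for $n=2,5,16,100$ and is asymptotically exact, and we describe all the cases of equality. The proof starts from two classical facts. The first is that a nonnegative matrix $B$ has $\operatorname{Tr}B^3\geq0$, as used in \cite{GoSh,RST,Zs}. The second is that the entrywise cube of a positive semidefinite matrix is positive semidefinite. This underlies the Krein conditions for strongly regular graphs \cite{BVM}, and we use it through a majorant in the manner of Delsarte, Goethals and Seidel \cite{DGS}. The difficulty is that an optimal pair has no regularity a priori, so that the two facts involve different weights on the indices. We overcome it by keeping a remainder term in each inequality.

Section 2 collects optimality conditions and some elementary estimates. Section 3 contains the main theorem and its proof. Section 4 deals with copositive matrices, and Section 5 lists what the method leaves undecided.

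\section{Preliminaries}

We write $A_i$ for the $i$th column of $A=(a_{ij})$, $|x|$ for the Euclidean norm of a vector, $e_i$ for the $i$th basis vector, $\one$ for the vector of ones, and $J=\one\one^T$. For a real number $t$ we put $t_\pm=\max(\pm t,0)$. The matrices $A^\pm$ are defined entrywise in the same way.

\subsection{Copositive matrices}

The cones $\Pn$ and $\Nn$ are self-dual. The dual of $\Cn$ consists of the finite sums of matrices $zz^T$ with $z\geq0$, and the dual of $\Pn\cap\Nn$ is $\Pn+\Nn$; see \cite{HiSe}. A \emph{zero} of $A\in\Cn$ is a nonzero vector $z\geq0$ with $z^TAz=0$. The next facts are well known and go back to \cite{Di}.

\begin{proposition}\label{cop}
Let $A\in\Cn$.
\begin{itemize}
\item[(i)] If $z$ is a zero of $A$, then $Az\geq0$, $z_i(Az)_i=0$ for all $i$, and the principal submatrix of $A$ on the support of $z$ is positive semidefinite.
\item[(ii)] If $x,y\geq0$ and $x^TAy\leq0$, then $(x^TAy)^2\leq(x^TAx)(y^TAy)$.
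\item[(iii)] If a principal submatrix of order $n-1$ is positive semidefinite, then $A\in\Pn+\Nn$.
\end{itemize}
\end{proposition}

\begin{proof}
Item (i) lists the first and second order conditions for a minimum of $x^TAx$ on the orthant. Item (ii) expresses that the form is nonnegative on the cone spanned by $x$ and $y$. For (iii), assume that the submatrix is the leading one and let $D\in\Pn\cap\Nn$. Put $z=D_n/\sqrt{d_{nn}}$, or $z=0$ if $d_{nn}=0$. Then $D-zz^T$ is positive semidefinite with zero last row, so $\langle A,D\rangle\geq z^TAz\geq0$.
\end{proof}

\subsection{Maximal pairs}

\begin{definition}
Let $\K$ be $\Pn$ or $\Cn$. A \emph{maximal pair for $\K$} is a pair $(A,B)\in\K\times\Nn$ with $\|A\|=\|B\|>0$ that attains the maximal angle between $\K$ and $\Nn$. We denote the cosine of this angle by $-c$ and we set
\[
X=B+cA,\qquad Y=A+cB .
\]
\end{definition}

\noindent We have $c\geq1/\sqrt2$ because $\gamma_2=3\pi/4$, and $c<1$ because $\Cn\cap(-\Nn)=\{0\}$. The following proposition spells out the usual criticality conditions, compare \cite{IuSe,GoSh}.

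\begin{proposition}\label{kkt}
Let $(A,B)$ be a maximal pair for $\K$.
\begin{itemize}
\item[(i)] $Y=A^+$ and $cB=A^-$. In particular $b_{ii}=0$ and $x_{ii}=ca_{ii}$.
\item[(ii)] $X\in\Pn\cap\Nn$, and $XA$ is entrywise nonnegative with zero diagonal. If $\K=\Pn$, then $XA=0$. If $\K=\Cn$, then $X$ is a sum of matrices $zz^T$, where each $z$ is a zero of $A$.
\item[(iii)] For all $i$, $|A_i|=|B_i|$, $A_i^TB_i=-c|A_i|^2$ and $|X_i|^2=|Y_i|^2=(1-c^2)|A_i|^2$.
\item[(iv)] If $a_{ii}=0$, then $A_i=B_i=0$.
\end{itemize}
\end{proposition}

\begin{proof}
For $C\in\K$, the function $\varepsilon\mapsto\langle B,A+\varepsilon C\rangle+c\|B\|\,\|A+\varepsilon C\|$ is nonnegative for $\varepsilon\geq0$ and vanishes at $0$. Its derivative at $0$ is $\langle X,C\rangle$. Hence $X$ lies in the dual cone of $\K$, and $\langle X,A\rangle=0$ by the definition of $c$. In the same way $Y\in\Nn$ and $\langle Y,B\rangle=0$. So $Y$ and $B$ have disjoint supports, and $A=Y-cB$ gives (i).

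The matrix $X=cY+(1-c^2)B$ is nonnegative. If $\K=\Pn$, then $X$ and $A$ are orthogonal positive semidefinite matrices, so $XA=0$. If $\K=\Cn$, then $X=\sum zz^T$ with zeros $z$ of $A$, and Proposition \ref{cop}(i) applies to $XA=\sum z(Az)^T$. This proves (ii).

Item (iii) follows from $X_i^TA_i=0=Y_i^TB_i$. Finally, if $a_{ii}=0$, then $x_{ii}=0$, hence $X_i=0$, and (iii) gives (iv).
\end{proof}

We call a maximal pair \emph{normalized} if all the $a_{ii}$ are positive and the largest eigenvalue of $X$ is $1$. By (iv), deleting zero rows and columns and rescaling turns any maximal pair into a normalized one, of the same or smaller order, with the same $c$. For a normalized pair we put
\[
w_i=a_{ii},\qquad T=\sum_i w_i,\qquad \beta_i=\frac{|X_i|^2}{w_i}=\frac{|Y_i|^2}{w_i}>0 .
\]

\subsection{Some functions of $c$}

For $1/\sqrt2<c<1$ we define
\[
m=\frac{3c-2}{(1-c)^2},\qquad \alpha=\frac1{m+1}=\frac{(1-c)^2}{c^2+c-1},\qquad \beta=(1+c)\alpha,\qquad h=\frac{1-c}{c},
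\]
\[
d=\frac{(1-c^2)^2}{c^3},\qquad \eta=c-d,\qquad \mu=1+c\alpha,\qquad \kappa=\frac{1-\alpha}{\mu}.
\]
The function $m$ is increasing in $c$. It equals $\sqrt2$ at $c=1/\sqrt2$, and it equals $g(g+3)$ at $c=(g+2)/(g+3)$. We will often use the relations $\alpha m=1-\alpha=\mu-\beta$.

\begin{lemma}\label{const}
For $1/\sqrt2<c<1$ the following hold.
\begin{itemize}
\item[(i)] $\eta>0$, $d=(1+\eta)\beta$ and $m=\eta+(1+\eta)/\beta$.
\item[(ii)] $(1+c)^2d^2<3/2$.
\item[(iii)] $md^2<1$.
\item[(iv)] $\mu-d>\kappa(1-\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\eta=(2c^2-1)/c^3$ and $1+\eta=(1+c)(c^2+c-1)/c^3$. This gives the first two claims. The third one amounts to $(2c^2-1)(1-c)^2+(c^2+c-1)^2=c^3(3c-2)$.

(ii) The function $(1+c)d=(1+1/c)^3(1-c)^2$ is decreasing, and its square at $c=1/\sqrt2$ is $(3+2\sqrt2)/4<3/2$.

(iii) We have $md^2=h^2(1-2h)\cdot(1+c)^4/c^3$. The first factor is at most $1/27$. The second is decreasing on $(0,1)$ and is less than $25$ at $c=1/\sqrt2$.

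(iv) By (i), $\mu(\mu-d)-(1-\alpha)^2=\mu(\mu-d)-(\mu-\beta)^2=\beta\big(\mu(1-\eta)-\beta\big)$. This is positive, since $\mu>1$ and $1-\eta=1-c+d>\beta$.
\end{proof}

\section{The maximal angle between $\Pn$ and $\Nn$}

Recall that a strongly regular graph with parameters $(n,k,0,l)$ is a $k$-regular graph on $n$ vertices, without triangles, in which any two distinct nonadjacent vertices have exactly $l$ common neighbours.

\begin{theorem}\label{main}
Let $n\geq2$ and let $g>0$ be defined by $g(g+3)=\sqrt n$. Then
\begin{equation}\label{bound}
\gamma_n\leq\arccos\Big(-\frac{g+2}{g+3}\Big).
\end{equation}
For $n\geq3$, equality holds if and only if there is a strongly regular graph with parameters
\begin{equation}\label{param}
(n,\ g^3+3g^2+g,\ 0,\ g^2+g).
\end{equation}
In that case the pairs attaining $\gamma_n$ are, up to positive multiples of each matrix,
\begin{equation}\label{pair}
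A=gI+\frac1{g+3}J-G,\qquad B=G,
\end{equation}
where $G$ is the adjacency matrix of such a graph.
\end{theorem}

For $g=(\sqrt5-1)/2$, $g=1$ and $g=2$, the parameters are $(5,2,0,1)$, $(16,5,0,2)$ and $(100,22,0,6)$. Each is realized by exactly one graph, respectively the pentagon, the Clebsch graph and the Higman--Sims graph \cite{BVM,Ge}. We thus recover the value $\cos\gamma_5=-(1+1/\sqrt5)/2$ of \cite{Zh}, and we obtain two new values.

\begin{corollary}
We have $\gamma_{16}=\arccos(-3/4)$ and $\gamma_{100}=\arccos(-4/5)$. In both orders the optimal pair is unique up to positive multiples and a simultaneous permutation of rows and columns.
\end{corollary}

Inequality (\ref{bound}) says that $n\geq m^2$ for a maximal pair. Subsection \ref{s1} shows that $T\leq n/m$. Subsection \ref{s2} gives a second inequality, which would yield $T\geq m$ if $(\sqrt{w_i})_i$ were an eigenvector of $X$ for the eigenvalue $1$. Subsection \ref{s3} removes this assumption. The last two subsections treat the cases of equality and large orders.

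\subsection{The diagonal entries}\label{s1}

This first step holds for both choices of $\K$.

\begin{proposition}\label{local}
Let $(A,B)$ be a normalized maximal pair for $\Pn$ or $\Cn$, with $c>1/\sqrt2$. Then, for every $i$,
\begin{equation}\label{loc}
\beta_i<d\qquad\text{and}\qquad \frac1{w_i}\geq m+\frac{4(\beta_i-\beta)^2}{\beta^2d}.
\end{equation}
Moreover $Td\geq1$.
\end{proposition}

\begin{proof}
Fix $i$ and write $w=w_i$, $b=\beta_i$ and $r=|A_i|$, so that $r^2=bw/(1-c^2)$. The vectors $X_i$, $B_i$ and $XA_i$ are nonnegative. Since $X_i-B_i=cA_i$, we have
\[
X_i^TXX_i-B_i^TXB_i=c(X_i+B_i)^TXA_i\geq0 .
\]
Next, $e_i^TAB_i=-cr^2$, so Proposition \ref{cop}(ii) gives $B_i^TAB_i\geq c^2r^4/w$. As $B_i^TBB_i\geq0$, it follows that
\[
X_i^TXX_i\geq B_i^TXB_i\geq\frac{c^3r^4}{w}=\frac{wb^2}{d}.
\]
The matrix $Q=I-X$ is positive semidefinite, and therefore
\begin{equation}\label{q1}
0\leq X_i^TQX_i\leq wb(1-b/d).
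\end{equation}
In particular $b\leq d<c$. Now let $z=e_i-(w/r^2)A_i$. We have $|z|^2=1-w^2/r^2$ and $e_i^TXA_i=X_i^TA_i=0$. Using also $A_i^TXA_i\geq0$ and $X_i^TXA_i\geq0$, we obtain
\begin{equation}\label{q2}
z^TQz\leq1-\frac{(1-c^2)w}{b}-cw,\qquad z^TQX_i\geq(c-b)w>0 .
\end{equation}
Apply the Cauchy--Schwarz inequality for $Q$ to $z$ and $X_i$. By (\ref{q1}) and (\ref{q2}), we get $b<d$ and
\[
\frac1w\geq c+\frac{1-c^2}{b}+\frac{d(c-b)^2}{b(d-b)}
=\eta+\frac1b+\frac{\eta^2}{d-b}
=\eta+\frac{(1+\eta)^2}{d}+\frac{\big(d-(1+\eta)b\big)^2}{d\,b(d-b)} .
\]
By Lemma \ref{const}(i), the right-hand side equals
\[
m+\frac{d(b-\beta)^2}{\beta^2\,b(d-b)},
\]
and $b(d-b)\leq d^2/4$ gives (\ref{loc}). Finally $1\leq\|X\|^2=\sum_i\beta_iw_i\leq Td$.
\end{proof}

\subsection{The cubes of the entries}\label{s2}

Let $(A,B)$ be a normalized maximal pair for $\Pn$ with $c>1/\sqrt2$. Put $u_i=\sqrt{w_i}$, so that $|u|^2=T$, and $t_{ij}=a_{ij}/(u_iu_j)\in[-1,1]$. We introduce the matrices
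\[
M=\mu B+(1+\alpha)A,\qquad H=\Big(\frac{y_{ij}^2}{u_iu_j}\Big)_{i,j},\qquad F=M-H-\alpha uu^T .
\]
By Proposition \ref{kkt}(i), the entries of $F$ are $u_iu_j\varphi(t_{ij})$, where
\begin{equation}\label{phi}
\varphi(t)=(1-t)(t-\alpha)\quad\text{if }t\geq0,\qquad \varphi(t)=ht_--\alpha\quad\text{if }t\leq0 .
\end{equation}

\begin{proposition}\label{krein}
With this notation, $\|F\|^2\leq\alpha^2T^2-\alpha\kappa\,u^TMu$.
\end{proposition}

\begin{proof}
Consider the function
\[
\Phi(t)=\alpha^2-\alpha(2+\alpha)t-t^3-\frac{\alpha(1-\alpha)}{c}\,t_-+(1+2\alpha)\Big(t_+^2-\frac{1-c^2}{c^2}\,t_-^2\Big).
\]
For $t\geq0$ we have $\Phi(t)=(1-t)(t-\alpha)^2$. For $t\leq0$ we have $\Phi(t)=(1+t_-/h^2)(ht_--\alpha)^2$. Indeed, comparing the coefficients of $t_-^2$ and of $t_-$, the second formula amounts to
\[
h^2-\frac{2\alpha}{h}=-(1+2\alpha)\frac{1-c^2}{c^2},\qquad \frac{\alpha}{h^2}-2h=2+\alpha-\frac{1-\alpha}{c},
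\]
and both relations reduce to $\alpha(c^2+c-1)=(1-c)^2$. Hence $\varphi^2\leq\Phi$ on $[-1,1]$, and
\[
\|F\|^2\leq\sum_{i,j}w_iw_j\Phi(t_{ij}).
\]
In this sum, the last term of $\Phi$ contributes $(1+2\alpha)\big(\|Y\|^2-(1-c^2)\|B\|^2\big)$, which is $0$ by Proposition \ref{kkt}(iii). The matrix $(t_{ij}^3)$ is positive semidefinite by the Schur product theorem, so $\sum w_iw_jt_{ij}^3\geq0$. What remains is
\[
\|F\|^2\leq\alpha^2T^2-\alpha(1-\alpha)\,u^TBu-\alpha(2+\alpha)\,u^TAu .
\]
We conclude with $\kappa\mu=1-\alpha$, $\kappa(1+\alpha)\leq2+\alpha$ and $u^TAu\geq0$.
\end{proof}

\subsection{Proof of the bound}\label{s3}

\begin{proposition}\label{key}
Let $(A,B)$ be a normalized maximal pair for $\Pn$ with $c>1/\sqrt2$, and suppose that $n\leq m^2$. Then $n=m^2$, $F=0$, and $w_i=1/m$, $\beta_i=\beta$ for all $i$.
\end{proposition}

\begin{proof}
Put
\[
\delta=\alpha(m-T),\qquad V=\frac1T\sum_iw_i(\beta_i-\beta)^2,
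\]
so that $\alpha T=1-\alpha-\delta$. We bound $V$ from above and from below in terms of $\delta$.

\medskip\noindent\emph{Upper bound.}
Multiplying the second inequality of (\ref{loc}) by $w_i$ and summing, we get
\begin{equation}\label{sum}
m^2\geq n\geq mT+\frac{4TV}{\beta^2d}.
\end{equation}
Hence $\delta\geq0$. Since $\beta=(1+c)\alpha$, $\alpha m=1-\alpha$ and $1/T\leq d$, we also get
\begin{equation}\label{upper}
V\leq\frac{\beta^2dm}{4\alpha T}\,\delta\leq\frac{(1+c)^2d^2}{4}\,(1-\alpha)\delta .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Let $p$ be a unit vector with $Xp=p$. Since $AX=0$, we have $Ap=0$ and $Bp=p$, so $Mp=\mu p$. Let $v_1=u/\sqrt T$, and choose a unit vector $v_2$ orthogonal to $v_1$ such that $p$ lies in the plane spanned by $v_1$ and $v_2$. For $R\in\mathcal S_n$ we write $R_{jk}=v_j^TRv_k$. Put
\[
\Delta=\mu-M_{11},\qquad\Gamma=\mu-d .
\]
Proposition \ref{krein} gives
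\begin{equation}\label{F}
F_{11}^2+2F_{12}^2+F_{22}^2\leq\|F\|^2\leq\alpha T(\alpha T-\kappa M_{11})=(1-\alpha-\delta)(\kappa\Delta-\delta).
\end{equation}
As $1-\alpha-\delta=\alpha T>0$, we can write $\Delta=\Delta_0+s$ with $\Delta_0=\delta/\kappa\geq0$ and $s\geq0$.

The matrix $H$ is nonnegative and $(Hu)_i=\beta_iu_i\leq du_i$ with $u_i>0$. So its spectral radius is at most $d$, and $H_{22}\leq d$. Moreover $|(H-\beta I)v_1|^2=V$. Hence the numbers $\xi_1=H_{11}-\beta$ and $\xi_2=H_{12}$ satisfy $\xi_1^2+\xi_2^2\leq V$. From $M=F+H+\alpha Tv_1v_1^T$ and $\mu=\beta+1-\alpha$ we obtain
\[
F_{11}+\xi_1=\delta-\Delta,\qquad F_{12}+\xi_2=M_{12},\qquad \mu-M_{22}\geq\Gamma-F_{22}.
\]
The compression of $\mu I-M$ to our plane has $p$ in its kernel, so its determinant vanishes. Therefore
\[
M_{12}^2=\Delta(\mu-M_{22})\geq\Delta(\Gamma-F_{22}).
\]
These relations give
\begin{align*}
F_{11}^2+2\xi_1^2&\geq\tfrac23(F_{11}+\xi_1)^2=\tfrac23(\Delta-\delta)^2,\\
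2F_{12}^2+2\xi_2^2+F_{22}^2&\geq\Delta(\Gamma-F_{22})+F_{22}^2\geq\Gamma\Delta-\tfrac14\Delta^2 .
\end{align*}
Add the two lines and use (\ref{F}). With $\Delta=\Delta_0+s$ and $\delta=\kappa\Delta_0$, we find
\begin{align*}
2V&\geq\tfrac23(\Delta-\delta)^2+\Gamma\Delta-\tfrac14\Delta^2-(1-\alpha-\delta)(\kappa\Delta-\delta)\\
&=\Delta_0\big(\Gamma-\tfrac14\Delta_0\big)+\tfrac5{12}s^2+\big(\Gamma-\kappa(1-\alpha)\big)s
+\big((\kappa-\tfrac23)^2+\tfrac7{18}\big)\Delta_0s+\tfrac23(1-\kappa)^2\Delta_0^2 .
\end{align*}
The last three terms are nonnegative, by Lemma \ref{const}(iv). Furthermore, $T\geq1/d$ and Lemma \ref{const}(iii) give
\[
\Delta_0=\mu\Big(1-\frac Tm\Big)\leq\mu-\frac{1}{md}\leq\mu-d=\Gamma .
\]
Using Lemma \ref{const}(iv) once more, we have $\Gamma\Delta_0\geq(1-\alpha)\delta$, and thus
\begin{equation}\label{lower}
V\geq\tfrac38(1-\alpha)\delta+\tfrac5{24}s^2 .
\end{equation}

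\medskip\noindent\emph{Conclusion.}
By Lemma \ref{const}(ii), $(1+c)^2d^2/4<3/8$. So (\ref{upper}) and (\ref{lower}) force $\delta=V=s=0$. Then $T=m$, and (\ref{sum}) gives $n=m^2$. Each $w_i$ is at most $1/m$ and their sum is $n/m$, so they all equal $1/m$. Finally $V=0$ gives $\beta_i=\beta$, and $\delta=\Delta=0$ gives $F=0$ by (\ref{F}).
\end{proof}

We can now prove (\ref{bound}). Let $c=-\cos\gamma_n$. If $c=1/\sqrt2$, then $m^2=2\leq n$, with equality only for $n=2$. Otherwise, we pass to a normalized maximal pair, of order $n'\leq n$, and Proposition \ref{key} shows that $m^2\leq n'$. In both cases $m\leq\sqrt n=g(g+3)$. Since $m$ is increasing in $c$, we obtain $c\leq(g+2)/(g+3)$.

\subsection{The cases of equality}

Let $n\geq3$ and $c=(g+2)/(g+3)$. Then $m=g(g+3)$, $n=m^2$ and $c>1/\sqrt2$.

Suppose that equality holds in (\ref{bound}), and let $(A,B)$ be a maximal pair. It has no zero row, since otherwise we would have $m^2\leq n'<n$. So we may assume that it is normalized, and Proposition \ref{key} applies. Since $F=0$, formula (\ref{phi}) shows that every $t_{ij}$ is equal to $1$, $\alpha$ or $-\alpha/h$. The corresponding entry of $A+B$ is $1/m$ in the first case and $\alpha/m$ in the other two. Let $\nu_i$ be the number of indices $j$ with $t_{ij}=1$. By Proposition \ref{kkt}(iii),
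\[
\frac{\nu_i+(n-\nu_i)\alpha^2}{m^2}=|A_i+B_i|^2=\frac{2\beta_iw_i}{1+c}=\frac{2\alpha}{m}.
\]
Since $\alpha m=1-\alpha$ and $n=m^2$, this reads $\nu_i(1-\alpha^2)=1-\alpha^2$. So $t_{ij}=1$ only for $j=i$, and
\[
A+B=\alpha I+\frac\alpha mJ .
\]
The nonzero entries of $B$ are all equal to $\alpha/(chm)=\alpha/g$. Thus $B=(\alpha/g)G$ for the adjacency matrix $G$ of a graph. This graph is regular, because $|B_i|$ does not depend on $i$. The largest eigenvalue of $B=X-cA$ is $1$, so the degree is $g/\alpha=g^3+3g^2+g$.

After multiplication by $g/\alpha$, the pair has the form (\ref{pair}). On $\one^\perp$ we then have $A=gI-G$ and $X=(G+g(g+2)I)/(g+3)$. Hence $XA=0$ shows that $(G-gI)(G+g(g+2)I)$ vanishes on $\one^\perp$. This product multiplies $\one$ by $g(g+1)n$, and therefore
\begin{equation}\label{srg}
(G-gI)\big(G+g(g+2)I\big)=g(g+1)J .
\end{equation}
Equivalently, $G^2=(g^3+3g^2+g)I+(g^2+g)(J-I-G)$. So the graph is strongly regular with parameters (\ref{param}).

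Conversely, let $G$ be the adjacency matrix of a graph with these parameters, and define $A$ by (\ref{pair}). Then $A\one=0$ and (\ref{srg}) holds. It follows that the eigenvalues of $A$ are $0$ and $g(g+3)$, so $A\in\Pn$, and that $(G+cA)A=0$. Also $A+cG$ vanishes on the support of $G$. Hence $\langle A,G\rangle=-c\|A\|^2=-c\|G\|^2$, and the cosine of the angle between $A$ and $G$ is $-c$. This completes the proof of Theorem \ref{main}.

\subsection{Large orders}

Goldberg and Shaked-Monderer \cite[Section 5]{GoSh} proved the following. For every prime power $q$, the collinearity graph of a generalized quadrangle of order $(q,q^2)$ has $n=(q+1)(q^3+1)$ vertices and satisfies $s^-/(s^++s^-)=(q^2+1)/(q+1)^2$. Hence, for these orders,
\begin{equation}\label{gq}
\cos\gamma_n\leq-\frac{\sqrt{q^2+1}}{q+1}.
\end{equation}
Theorem \ref{main} shows that this construction is very close to optimal.

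\begin{corollary}\label{asym}
As $n\to\infty$,
\[
\gamma_n=\pi-(\sqrt2+o(1))\,n^{-1/8}.
\]
If $n=(q+1)(q^3+1)$ for a prime power $q\geq4$, then more precisely
\[
n^{1/4}+\frac54<\frac1{1+\cos\gamma_n}<n^{1/4}+\frac32+\frac{9}{8n^{1/4}} .
\]
\end{corollary}

\begin{proof}
By (\ref{bound}), $1/(1+\cos\gamma_n)\leq g+3=\frac32+\sqrt{\sqrt n+\frac94}$. This gives the upper estimate, for every $n$. For the special orders, (\ref{gq}) gives
\[
\frac1{1+\cos\gamma_n}\geq\frac{(q+1)\big(q+1+\sqrt{q^2+1}\big)}{2q}>q+\frac32,
\]
and $n\leq(q+\frac14)^4$ when $q\geq4$. The sequence $\gamma_n$ is nondecreasing and the ratio of consecutive primes tends to $1$. So $1+\cos\gamma_n\sim n^{-1/4}$ along all integers, and it remains to use $1+\cos\gamma_n\sim(\pi-\gamma_n)^2/2$.
\end{proof}

We also obtain the sharp constant in the question of Elphick and Linz.

\begin{corollary}
Every nonzero matrix of $\Nn$ satisfies $s^-/s^+\leq(g+2)^2/(2g+5)$. The maximum of $s^-/s^+$ over graphs with $n$ vertices and at least one edge is $(\frac12+o(1))\,n^{1/4}$.
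\end{corollary}

\begin{proof}
Write $B\in\Nn$ as $P'-P$ with $P,P'\in\Pn$ and $PP'=0$. Then
\[
s^-=\|P\|^2=-\langle B,P\rangle\leq\frac{g+2}{g+3}\,\|B\|\,\|P\| ,
\]
and $\|B\|^2=s^++s^-$ gives the inequality. The graphs above have $s^-/s^+=(q^2+1)/(2q)$, and adding isolated vertices covers the other orders.
\end{proof}

\section{Copositive matrices}

We first transfer Corollary \ref{asym} to the cone $\Pn+\Nn$.

\begin{proposition}
The maximal angle between two matrices of $\Pn+\Nn$ is $\pi-(\sqrt2+o(1))\,n^{-1/8}$.
\end{proposition}

\begin{proof}
This angle $\theta$ is at least $\gamma_n$. Let it be attained by unit matrices $A=P+N$ and $B=P'+N'$, with $P,P'\in\Pn$ and $N,N'\in\Nn$. Put $x=\|P+P'\|$ and $y=\|N+N'\|$. Since $\langle P,P'\rangle\geq0$ and $\langle N,N'\rangle\geq0$, we have $\|A-B\|\leq x+y$. On the other hand,
\[
\|A+B\|^2\geq x^2+y^2+2xy\cos\gamma_n\geq(x+y)^2\cos^2(\gamma_n/2).
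\]
Hence $\cot(\theta/2)=\|A+B\|/\|A-B\|\geq\cos(\gamma_n/2)$, and so $\pi-\theta\sim\pi-\gamma_n$.
\end{proof}

For $n\geq5$ the cone $\Cn$ is larger than $\Pn+\Nn$. Proposition \ref{local} shows that the additional matrices do not increase the maximal angle with $\Nn$ in order 5, and do not change the exponent in large orders.

\begin{theorem}
We have $\chi_5=\gamma_5$. Moreover, as $n\to\infty$,
\[
(2^{1/4}+o(1))\,n^{-1/8}\leq\pi-\chi_n\leq(\sqrt2+o(1))\,n^{-1/8}.
\]
\end{theorem}

\begin{proof}
Let $n\geq5$ and $c=-\cos\chi_n$, so that $c\geq-\cos\gamma_5>1/\sqrt2$. Take a normalized maximal pair $(A,B)$ for the copositive cone, of order $n'\leq n$. By Proposition \ref{local}, $w_i\leq1/m$ for all $i$ and $1\leq Td$. Hence
\[
n\geq\frac md=\frac{c^3(3c-2)}{(1+c)^2(1-c)^4}.
\]
Since $c\to1$, we get $1-c\geq(1+o(1))(4n)^{-1/4}$. This is the lower estimate for $\pi-\chi_n$. The upper estimate follows from $\chi_n\geq\gamma_n$.

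Now let $n=5$ and write $X=\sum zz^T$ with zeros $z$ of $A$. Suppose that each $z$ has at most three nonzero entries. For a unit vector $p$ with $Xp=p$, the Cauchy--Schwarz inequality gives
\[
1=\sum_z(z^Tp)^2\leq3\sum_z\sum_iz_i^2p_i^2=3\sum_ix_{ii}p_i^2\leq\frac{3c}{m}.
\]
But $m/c$ is increasing in $c$, and equals $10/(1+\sqrt5)>3$ at $c=-\cos\gamma_5$. This is a contradiction.

So $A$ has a zero with at least four nonzero entries. By Proposition \ref{cop}(i) and (iii), we have $A\geq P$ entrywise for some positive semidefinite $P$. Then $\|A^-\|\leq\|P^-\|$ and $\|A^+\|\geq\|P^+\|$. Using Proposition \ref{kkt}(i), we conclude that
\[
c=\frac{\|A^-\|}{\|A\|}\leq\frac{\|P^-\|}{\|P\|}=-\frac{\langle P,P^-\rangle}{\|P\|\,\|P^-\|}\leq-\cos\gamma_5 .\qedhere
\]
\end{proof}

\section{Concluding remarks}

Theorem \ref{main} does not give the exact value of $\gamma_n$ in every order. If the parameters (\ref{param}) are integers, then $l=g^2+g$ and the degree $g(l-1)+2l$ are integers, so that either $l=1$ and $n=5$, or $g$ is an integer. The bound is therefore strict for $n\geq6$ unless $n=g^2(g+3)^2$ with $g$ an integer. It is also strict for $n=324$, because no strongly regular graph with parameters $(324,57,0,12)$ exists \cite{GaMa}. For integers $g\geq4$, deciding whether it is attained is the existence problem for the graphs (\ref{param}), known as triangle-free Krein graphs.

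We have not determined $\theta_5$, and we do not know whether $\chi_n$ satisfies (\ref{bound}) for all $n$. Proposition \ref{local} uses the nonnegativity of $B$. Proposition \ref{krein} uses the entrywise cube of $A$, and this operation does not preserve copositivity. For example, the circulant matrix with first row $(1,-\sqrt3/2,1/2,1/2,-\sqrt3/2)$ is copositive \cite{Hi}, but the cubes of its entries have a negative sum.

\end{document}
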